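# How much can be gained over kernel estimates in a simple recourse model for power dispatch?

Claude

*Autonomous unpublished manuscript*

Gröwe, Römisch and Schultz showed that kernel estimates of power demand, based on $n$ records, yield optimal schedules of their simple recourse model with an expected error asymptotically at most $Kn^{-1/2}$. We compare the exact constant $K$ with the local asymptotic minimax risk $R$, measuring errors in the maximum norm. The output bounds may violate strict complementarity. We assume smooth marginal distributions, no binding fuel quotas, nonzero multipliers for binding reservoir limits, at most one marginal storage or contract variable per time interval, and cost curvatures in general position. For $T$ time intervals, the largest possible ratio $K/R$ is then $T^{1/5+o(1)}$. The upper bound allows any number of units and any dependence between the demands. One thermal unit and one pumped storage plant attain the exponent. For independent demands the ratio is $O((\log T)^{3/2})$.

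**Keywords:** Power dispatch under uncertainty, simple recourse, kernel estimates, local asymptotic minimax risk.

A dispatcher who fixes tomorrow's generation today knows the distribution of demand only from past load records. Gröwe, Römisch and Schultz [7] describe this situation by a stochastic program with simple recourse for thermal units, pumped storage plants and energy contracts. They replace the marginal distribution functions of demand by kernel estimates and solve the resulting convex program. Building on [12], they prove that the expected Hausdorff distance between the true and the estimated solution sets is asymptotically at most $Kn^{-1/2}$ (theorem 3.3(b) in [7]).

We ask how far this bound can be lowered by using the records in some other way. Let $K$ be the exact constant of the kernel method. Let $R$ be the smallest constant that any estimate can guarantee on $n^{-1/2}$-neighbourhoods of the demand distribution. The ratio $K/R$ measures the available gain, and its square is the corresponding saving in records.

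For regular stochastic programs, where in particular strict complementarity holds, solving the empirical problem is asymptotically optimal [4, 5]. Without strict complementarity the solution is only directionally differentiable, and its empirical version need not be asymptotically normal [10]. Obstructions to estimating such parameters are given in [8, 15], and optimal adjustments of plug-in estimates are studied in [6, 13]. Yang and Yuan [17] determine local minimax regret for linear objectives and show that heavy tails can make the empirical solution suboptimal. To our knowledge, none of this work determines how the loss of efficiency grows with the size of a recourse model.

Under the assumptions listed in section 2, we show that the worst growth is $T^{1/5+o(1)}$. The exponent has the following origin. The marginal value of stored water is a piecewise linear function of the errors in the demand distribution, with one kink for each degenerate output bound. With $T$ kinks it can imitate the Euclidean norm in dimension $d$, using $T/d$ kinks per direction. The norm can be estimated $d^{1/4}$ times more accurately than by substitution, while the remaining kinks limit the gain to about $T/d$. The two factors agree at $d=T^{4/5}$. Most of the work goes into showing that no arrangement of kinks does better. If the demands are independent, the gain is at most polylogarithmic. The dependence between time intervals, which does not enter the program itself, thus decides how much the method can be improved.

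We use four known tools: the chi-square method of Ingster [9], moment matching [2, 11], restricted invertibility [1, 14], and a standard estimate of the norm of a Gaussian mean (cf. [3]). Section 2 describes the model and section 3 states the result. The lower bounds on $R$ are proved in section 4, and section 5 constructs the extremal instance.

## 2. The model

The decision $x=(y,s,w,z)$ consists of the outputs $y_t^i$ of the on-line thermal units, the generation and pumping levels $s_t^j,w_t^j$ of the storage plants, and the contract levels $z_t^k$. There are $T\ge2$ intervals, and the planned generation in interval $t$ is
$$[Ax]_t=\sum_i y_t^i+\sum_j(s_t^j-w_t^j)+\sum_k z_t^k .$$
The demand $\xi$ has distribution $\mu$ with marginal distribution functions $F_t$. The program of [7] is
$$\min\Big\{J(x):=y^\top Hy+h^\top y+g^\top z+\sum_tQ_t([Ax]_t):\ x\in C\Big\},\tag{2.1}$$
where $Q_t(\chi)=E[q_t^+(\xi_t-\chi)_++q_t^-(\chi-\xi_t)_+]$. Thus $Q_t'=-q_t^++q_tF_t$ with $q_t:=q_t^++q_t^-$. The polytope $C$ is given by:

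- finite bounds on all variables;
- reservoir limits on $\sum_{t\le\bar t}(s_t^j-\eta_jw_t^j)$ for $\bar t<T$, where $\eta_j$ is the pumping efficiency;
- balances fixing $\sum_t(s_t^j-\eta_jw_t^j)$ and $\sum_tz_t^k$;
- fuel quotas bounding sums of the $y_t^i$ over time.

Let $\psi(\mu)$ be the solution set, $x^*\in\psi(\mu)$ and $\chi^*=Ax^*$. Given Kuhn–Tucker multipliers, we call a variable *marginal* if its reduced cost is zero. A marginal variable may lie at one of its bounds.

**(A1)** $H$ is diagonal and positive definite, $\eta_j\in[\frac12,1]$ and $q_t>0$. Each $F_t$ has a finite mean and a bounded continuous second derivative, and $f_t:=F_t'(\chi_t^*)>0$.

**(A2)** No fuel quota is active at $x^*$. For some multipliers, every active reservoir limit has a nonzero multiplier, and in each interval at most one of the variables $s_t^j,w_t^j,z_t^k$ is marginal.

We now describe the first-order response of $x^*$ to changes of $\mu$. Let $\Sigma$ be the covariance matrix of the indicators $1\{\xi_t>\chi_t^*\}$. Write $\Sigma=BB^\top$ with $B\in\mathbb R^{T\times d}$ of rank $d$. The centred indicator vector equals $B\zeta$, where $\zeta$ is bounded and has identity covariance. For $u\in\mathbb R^d$ let $\Psi(u)$ minimize
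$$\Theta(e,u):=e_y^\top He_y+\sum_t\frac{q_tf_t}{2}\Big([Ae]_t-\frac{[Bu]_t}{f_t}\Big)^2\tag{2.2}$$
over the critical cone of (2.1) at $x^*$. On this cone only marginal variables move. By (A2), $\Theta(\cdot,0)$ is positive definite on its span. Hence $\Psi$ is single-valued, Lipschitz continuous and positively homogeneous.

Let $r_t$ be the change of $s_t^j$, $-\eta_jw_t^j$ or $z_t^k$, whichever is marginal, and let $r_t=0$ if none is. Put $\gamma_t=\eta_j$ in the pumping case and $\gamma_t=1$ otherwise. Then $r_t$ ranges over $\mathbb R$, $\mathbb R_+$, $\mathbb R_-$ or $\{0\}$, and we write $\phi_t$ for the projection onto this range. The balances and the active reservoir limits amount to equations $\sum_{t\in I}r_t=0$ for disjoint *groups* $I$ of intervals. We omit from the groups all $t$ with $\phi_t=0$.

Given $r_t$, the thermal units and the recourse share the residual load $\rho_t=[Bu]_t/f_t-r_t/\gamma_t$. Each unit takes a fraction in $[0,1]$ that depends only on the sign of $\rho_t$. The resulting cost is $\rho_t^2/(2\kappa_t^\pm)$, where
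$$\kappa_t^\pm=\frac1{q_tf_t}+\sum_i\frac1{2H_t^i}$$
and the sum runs over the marginal units that can move up or down, respectively. Put $a_t=\gamma_tB^\top\mathbf e_t/f_t$ and $c_t^\pm=\gamma_t^2\kappa_t^\pm>0$, where $\mathbf e_t$ is the $t$th unit vector. Then $r$ is optimal if and only if each group has a multiplier $\pi$ with
$$r_t=\phi_t(\langle a_t,u\rangle-c_t^\pm\pi)\quad(t\in I),\qquad\sum_{t\in I}r_t=0.\tag{2.3}$$
The superscript is the sign of $\pi$. For a set $D$ of intervals we write $a_D=\sum_{t\in D}a_t$, and likewise $c_D^\pm$.

**(A3)** Let $S$ and $D\ne\emptyset$ be disjoint subsets of a group, and fix a sign. If the system $\langle a_t,u\rangle=c_t^\pm$ $(t\in S)$, $\langle a_D,u\rangle=c_D^\pm$ is solvable, then the vectors $a_t$ $(t\in S)$ and $a_D$ are linearly independent.

This condition is automatic if $\Sigma$ is nonsingular. In general, each linear dependence imposes a nontrivial linear equation on $c^\pm$. So (A3) holds whenever $c^+$ and $c^-$ avoid finitely many hyperplanes through the origin.

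## 3. Estimation and the main result

We write $\|\cdot\|$ for the maximum norm, $d_H$ for its Hausdorff distance, and $|\cdot|$ for the Euclidean norm or the associated operator norm. The symbols $\lesssim,\gtrsim$ hide absolute constants. Throughout, $Z$ is standard normal in $\mathbb R^d$.

Let $\xi^1,\dots,\xi^n$ be independent demand records. Take a symmetric probability density with bounded support as kernel, and smoothing parameters with $\sqrt n\,b_n^2\to0$. This covers the two kernels of [7] with $b_n$ of order $n^{-1/3}$, and also the empirical distribution. Let $\hat\psi_n$ be the solution set of (2.1) with the $F_t$ replaced by their kernel estimates, and put
$$K:=\lim_{n\to\infty}\sqrt n\,E\,d_H(\psi(\mu),\hat\psi_n).$$
For bounded measurable $v$ with $\int v\,d\mu=0$, let $\mu_{n,v}$ have density $1+v/\sqrt n$ with respect to $\mu$. The local asymptotic minimax risk is
$$R:=\inf_{(\tilde\psi_n)}\ \sup_{\beta>0}\ \limsup_{n\to\infty}\ \sup_{|v|\le\beta}\ \sqrt n\,E_{\mu_{n,v}}d_H(\psi(\mu_{n,v}),\tilde\psi_n).$$
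The infimum is over all measurable estimates with nonempty compact values. They may use the full records and may be designed for $\mu$.

PROPOSITION 3.1

Assume (A1) and (A2). Then $\psi(\mu)=\{x^*\}$, and the following hold.

(i) $K=E\|\Psi(Z)\|$.

(ii) For each $\bar R>R$ there is a randomized map $\Phi$ with $\sup_uE\|\Phi(u+Z)-\Psi(u)\|\le\bar R$.

(iii) $R\le\sup_uE\|\Phi(u+Z)-\Psi(u)\|$ for each continuous $\Phi$ of linear growth.

*Proof*

The argument is standard (cf. [10, 16]). The second-order sufficient condition holds at $x^*$. Since $J$ is convex and $C$ is bounded, $J$ grows quadratically from $x^*$ on $C$. Hence $x^*$ is the only solution. Replacing the $F_t$ by other distribution functions $F_t^{(n)}$ with finite means moves every solution by at most a constant times $\max_t\sup|F_t^{(n)}-F_t|$.

Suppose that this distance is $O(n^{-1/2})$ and that
$$\sqrt n\,(F_t-F_t^{(n)})(\chi_t^*+\tau/\sqrt n)\to[Bu]_t\quad\text{locally uniformly in }\tau.\tag{3.1}$$
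For perturbed solutions $x_n$, the vectors $e_n=\sqrt n(x_n-x^*)$ are bounded. They minimize
$$\sqrt n\langle\nabla J(x^*),e\rangle+\Theta(e,u)+o(1)$$
over $\sqrt n(C-x^*)$, with a locally uniform remainder. The first term is nonnegative there and vanishes exactly on the critical cone. Comparison with $e=\Psi(u)$ gives $e_n\to\Psi(u)$.

The error of a kernel estimate is the smoothed empirical error plus $O(b_n^2)$. By Donsker's theorem and Skorokhod's representation, (3.1) holds with $u=Z$. The stability bound above and the Dvoretzky–Kiefer–Wolfowitz inequality give uniform integrability. This proves (i).

For $\mu_{n,v_n}$ with uniformly bounded $v_n$ and $\int v_n\zeta\,d\mu\to u$, condition (3.1) holds as well. Under these measures $Y_n=n^{-1/2}\sum_i\zeta(\xi^i)$ converges in law to $u+Z$ and has bounded second moments. The estimate $x^*+\Phi(Y_n)/\sqrt n$ and a subsequence argument prove (iii).

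For (ii), take estimates with risk below $\bar R$ and measurable selections $\tilde x_n\in\tilde\psi_n$. The submodel $v=\langle u,\zeta\rangle$ is locally asymptotically normal with identity information. By tightness and Le Cam's third lemma, $\sqrt n(\tilde x_n-x^*)$ converges in law under every $u$ along one subsequence. By theorem 7.10 in [16], the limit laws are those of a single randomized statistic $\Phi(u+Z)$. Fatou's lemma bounds its risk. □

THEOREM 3.2

(a) For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that every instance with (A1)–(A3) satisfies
$$K\le C_\delta T^{1/5+\delta}R.$$

(b) If (A1) and (A2) hold and the demands $\xi_t$ are independent, then
$$K\lesssim(\log T)^{3/2}R.$$

(c) Let $\eta\in[\frac12,1)$. For all sufficiently large $T$ there is an instance with (A1)–(A3), one thermal unit, one pumped storage plant of efficiency $\eta$ and a singular normal demand distribution, for which
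$$K\gtrsim(T/\log T)^{1/5}R>0.$$

*Remark 3.3*

The constants in (a) and (b) do not depend on the numbers of units, plants and contracts, or on the costs and densities. The testing argument of lemma 4.1 below gives by itself only the exponent $1/4$. Lowering it to $1/5$ uses the structure (2.3).

*Remark 3.4*

The sample size tends to infinity before $T$ does, so the theorem makes no numerical claim about a 24-hour schedule. We do not know whether (A3) can be dropped, or whether $T^\delta$ can be replaced by a power of $\log T$. Binding quotas, ties between plants and degenerate reservoir limits are not covered.

## 4. Lower bounds for arbitrary estimates

Fix $\bar R>R$, take $\Phi$ from proposition 3.1(ii), and put $L=700\bar R$. It suffices to prove (a) and (b) with $L$ in place of $R$. For a subspace $U$, let $|a|_U$ be the length of the projection of $a$ onto $U$, and let $Z_U$ be the projection of $Z$.

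LEMMA 4.1

Let $\Gamma$ be a $d\times N$ matrix. Let $\varepsilon\in\mathbb R^N$ be standard normal or consist of independent symmetric signs. For every $u$,
$$P\big(\|\Psi(u+\Gamma\varepsilon)-\Psi(u)\|>L|\Gamma|N^{1/4}\big)\le\tfrac1{20}.$$
In particular, $\|\Psi(u)-\Psi(u')\|\le L|u-u'|$.

*Proof*

By homogeneity we may assume $N|\Gamma|^4=10^{-3}$. With an independent copy $\varepsilon'$, the chi-square divergence of the law of $u+\Gamma\varepsilon+Z$ from that of $u+Z$ is
$$E\exp\langle\Gamma\varepsilon,\Gamma\varepsilon'\rangle-1\le(1-|\Gamma|^4)^{-N/2}-1\le10^{-3}.$$
So their total variation distance is below $1/60$. By Markov's inequality, $\Phi(u+\Gamma\varepsilon+Z)$ lies within $60\bar R$ of both $\Psi(u+\Gamma\varepsilon)$ and $\Psi(u)$ with probability at least $1-3/60$. Finally, $120\bar R\le10^{-3/4}L$. The Lipschitz bound is the case of a single sign. □

We next reduce the problem to a single group. We may assume $K\ge10L\sqrt{\log T}$. Let $\Psi_t$ be the part of $\Psi$ that belongs to interval $t$. By Gaussian concentration some interval, which we label $0$, has
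$$E\|\Psi_0(Z)\|\ge K-L\sqrt{2\log T}.$$
Let $U_0=a_0^\perp$. Replacing $Z$ by $Z_{U_0}$ lowers this expectation by at most $L$. On $U_0$ the residual load is $-r_0/\gamma_0$, so $\|\Psi_0\|=|r_0|/\gamma_0\le2|r_0|$. Hence $E|r_0(Z_{U_0})|\ge K/3$, and $0$ belongs to a group $I$.

Reversing the signs of $u$, $r$ and $\pi$ if necessary, we may assume that
$$M:=(-r_0)_+\quad\text{satisfies}\quad 2m:=EM(Z_{U_0})\ge K/6.$$
It remains to bound $m$. The function $M$ is homogeneous and inherits the bounds of lemma 4.1. Put $c_t=c_t^+/c_0^+$ and rescale $\pi$ accordingly. For $u\in U_0$ with $M(u)>0$, (2.3) becomes
$$r_t(u)=\phi_t(\langle a_t,u\rangle-c_tM(u)),\qquad\sum_{t\in I}r_t(u)=0.\tag{4.1}$$

Let $W$ be the set of $t\in I\setminus\{0\}$ for which $\phi_t$ is the projection onto a half-line. We call these indices *walls*. Let $D_0$ be the set of $t\in I$ for which $\phi_t$ is the identity on $\mathbb R_-$; it contains $0$. For $u\in U_0$ with $M(u)=m$ put
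$$X(u)=\{t\in W:\langle a_t,u\rangle\ge c_tm\},\qquad c(u)=c_{D_0\cup X(u)}\ge1.$$
Thus $X(u)$ is the set of walls reached on the way from the origin to $u$. The number $c(u)$ bounds the slope in $\pi$ of the balance equation near $u$.

For a subspace $U\subset U_0$, the distance of wall $t$ from the origin within $U$ is $\theta_t(U)=c_tm/|a_t|_U\in(0,\infty]$. We call $u\in U$ *$\Lambda$-regular in $U$* if $M(u)=m$ and
$$|\langle a,u\rangle|\le\Lambda|a|_U\qquad\text{for }a=a_{D_0}\text{ and all }a=a_t,\ t\in W.\tag{4.2}$$

Such points are easy to find. Let $U$ have codimension at most $N$ in $U_0$, and let $m\ge2L(3+N^{1/4})$. Gaussian concentration and lemma 4.1, applied conditionally on $Z_U$, give
$$P\big(M(Z_U)\ge\tfrac32m\big)\ge0.9.\tag{4.3}$$
Also, $Z_U$ satisfies (4.2) for $\Lambda_0:=4\sqrt{\log T}$ with probability at least $0.98$. Scaling down a suitable realization gives a $\Lambda_0$-regular point of $U$.

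LEMMA 4.2

(i) If $u$ is $\Lambda$-regular in $U$ and $\Lambda\le m/(2L)$, then
$$m\,c(u)\le6\Lambda\sum_{t\in X(u)}|a_t|_U.$$

(ii) If $t\in W$ and $\theta_t(U_0)\le m/(6L)$, then $|a_t|_{U_0}\le4L$.

*Proof*

(i) Write $X=X(u)$ and $\Omega=\sum_{t\in X}|a_t|_U$. By (4.2), $mc_X\le\Lambda\Omega$.

At each point of $U$ near $u$, (4.1) gives $M=\langle a_D,\cdot\rangle/c_D$ for a set $D$ that differs from $D_0$ only within $X$. One of these finitely many formulas holds on an open subset of $U$, and for that $D$ we have $|a_D|_U\le Lc_D$. It follows that $|a_{D_0}|_U\le Lc(u)+\Omega$.

The balance at $u$ reads
$$mc_{D_0}=\langle a_{D_0},u\rangle+\sum_{t\in X}\pm(\langle a_t,u\rangle-c_tm).$$
Its right-hand side is at most $\Lambda Lc(u)+2\Lambda\Omega$. Adding $mc_X$ gives $mc(u)\le\frac12mc(u)+3\Lambda\Omega$.

(ii) The mean of $M$ for a standard normal vector in $U_0\cap a_t^\perp$ is at least $2m-L>0$. So this subspace contains a point $u$ with $M(u)=m$. Let $e$ be the unit vector along the projection of $a_t$ onto $U_0$, and let $\sigma=m/(2L)$. At $u\pm\sigma e$ we have $M\in[m/2,3m/2]$. Hence the argument of $\phi_t$ is at least $\sigma|a_t|_{U_0}/2$ at one of these points and at most $-\sigma|a_t|_{U_0}$ at the other. The two values of $r_t$ therefore differ by at least $\sigma|a_t|_{U_0}/2$. By lemma 4.1 they differ by at most $2\sigma L$. □

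The next lemma shows that estimation is hard at a point where many well separated walls meet.

LEMMA 4.3

Assume (A3). Let $u\in U_0$ satisfy $M(u)=m$, and let $S$ be a set of walls with $\langle a_t,u\rangle=c_tm$. Suppose that a subspace $U\subset U_0$ contains vectors $e_t$ $(t\in S)$ with $\langle a_t,e_{t'}\rangle=|a_t|_U\,1\{t=t'\}$, forming a matrix of norm at most $6$. Then
$$\sum_{t\in S}|a_t|_U\lesssim L\,c(u)\log T.$$

*Proof*

Write $c=c(u)$. Let $S^*\supset S$ consist of all walls with $\langle a_t,u\rangle=c_tm$. Let $D$ consist of the other $t\in I$ for which $\phi_t$ is the identity near its argument at $u$. Then $0\in D$ and $c_{D\cup S^*}\le c$. For $u'\in\mathbb R^d$ near $u$ we have $r_0(u')=\langle a_0,u'\rangle-\pi$, where $\pi$ solves
$$\langle a_D,u'\rangle-c_D\pi+\sum_{t\in S^*}\phi_t(\langle a_t,u'\rangle-c_t\pi)=0.\tag{4.4}$$

Since $\langle a_D,u\rangle=c_Dm$, (A3) shows that $a_D$ and the $a_t$ $(t\in S^*)$ are linearly independent. We can therefore prescribe any small values for $\langle a_t,u'\rangle-c_tm$ $(t\in S^*)$ while keeping $\pi=m$.

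In particular, for each $D'$ with $D\subset D'\subset D\cup S^*$, the formula $r_0=\langle a_0-a_{D'}/c_{D'},\cdot\rangle$ holds on an open set. Hence $|a_{D'}|_U\le Lc$. Every signed sum of the $a_t$ $(t\in S)$ is a difference of two such vectors $a_{D'}$. Averaging over the signs yields
$$|a_D|_U\le Lc,\qquad\sum_{t\in S}|a_t|_U^2\le4L^2c^2.\tag{4.5}$$

Choose $u'$ near $u$ with $\pi=m$, such that the walls in $S$ have argument zero and those in $S^*\setminus S$ lie strictly on the side where $\phi_t$ vanishes. Choose $e$ orthogonal to all $a_t$ $(t\in S)$ with $\langle a_D,e\rangle=1$. For $\tau\in[-\frac16,\frac16]^S$ put
$$u(\tau)=\lambda u'+\alpha e+\sum_{t\in S}\tau_te_t.$$
The number $\alpha$ is fixed below, and $\lambda$ is then taken large. By homogeneity, (4.4) applies at $u(\tau)$ with the terms of $S^*\setminus S$ omitted. Its left-hand side decreases in $\pi$ with slope at most $c$ in absolute value. At $\pi=\lambda m$ it equals
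$$\Delta(\tau)=\alpha+\sum_{t\in S}\big(\tau_t\langle a_D,e_t\rangle+|a_t|_U\phi_t(\tau_t)\big).$$
So $\pi-\lambda m$ has the sign of $\Delta(\tau)$ and absolute value at least $|\Delta(\tau)|/c$. Since $\langle a_0,e_t\rangle=0$, the sum $r_0+\pi$ does not depend on $\tau$.

By lemma 1 in [2], for each even $i_0$ there are two symmetric probability measures on $[-1,1]$ whose moments agree up to order $i_0$ and whose first absolute moments differ by $\gtrsim1/i_0$. Scale them by $1/6$. Recall that $\phi_t(\tau)=(\tau\pm|\tau|)/2$. Define a product prior $P^+$ by giving each $\tau_t$ the measure that makes $E\phi_t(\tau_t)$ larger, and define $P^-$ by the opposite choices. Choose $\alpha$ so that $\Delta$ has means $\pm\Delta_0$ under $P^\pm$. Then
$$\Delta_0\gtrsim\frac1{i_0}\sum_{t\in S}|a_t|_U.$$
By (4.5), both variances of $\Delta$ are at most $3L^2c^2$.

Now change the prior of one $\tau_t$ at a time. Since $|\tau_te_t|\le1$, the Hermite expansion of the Gaussian likelihood shows that each change moves the law of $u(\tau)+Z$ by at most $(\sum_{i>i_0}1/i!)^{1/2}$ in total variation. For a suitable $i_0\lesssim\log T$, the two mixtures are therefore within distance $1/2$.

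Suppose that $\Delta_0\ge20Lc$. By Chebyshev's inequality, $\pm(\pi-\lambda m)\ge10L$ with probability at least $0.97$ under $P^\pm$. The estimate of $r_0$ provided by $\Phi$ then distinguishes the two mixtures with total error below $0.1$, which is impossible. Hence $\Delta_0<20Lc$. □

*Proof of theorem 3.2(a)*

Fix an integer $p\ge3/\delta$. Since $K\le L\sqrt T$, we may assume that $T$ is large in terms of $p$. We suppose that $m\ge T^{1/5+3/p}L$ and derive a contradiction. Put $N=\lceil T^{4/5}\rceil$.

*Step 1: weights for the walls.* Let $W'$ be the set of walls with $\theta_t(U_0)\le m/(6L)$. For $U\subset U_0$ define
$$\omega_t(U)=\frac{|a_t|_U}{\max\{1,\theta_t(U)\}^p},\qquad\omega(U)=\max_{t\in W'}\omega_t(U).$$
Both $\omega_t(U)$ and $\omega_t(U)/|a_t|_U$ are nondecreasing in $U$. By lemma 4.2(ii), $\omega_t(U)\le|a_t|_U\le4L\le m$ for $t\in W'$.

Let $u$ be $\Lambda$-regular in $U$ with $1\le\Lambda\le m/(6L)$. Every $t\in X(u)$ has $\theta_t(U)\le\Lambda$. It therefore belongs to $W'$ and satisfies $|a_t|_U\le\Lambda^p\omega(U)$. Lemma 4.2(i) gives
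$$m\,c(u)\le6T\Lambda^{p+1}\omega(U).\tag{4.6}$$
Apply this to a $\Lambda_0$-regular point and use $c(u)\ge1$. For all $U$ of codimension at most $N$ in $U_0$ we obtain
$$mT^{-2}\le\omega(U)\le m.\tag{4.7}$$

*Step 2: selecting separated walls.* For $i=0,\dots,N-1$ choose $t_i\in W'$ maximizing $\omega_t(U_i)$, and put $U_{i+1}=U_i\cap a_{t_i}^\perp$. By (4.7) there is a run of $\gtrsim N/\log T$ consecutive indices along which $\omega(U_i)$ decreases by at most a factor $2$. Let $U$ be the first subspace of the run. For $i$ in the run,
$$\tfrac12\omega(U)\le\omega_{t_i}(U_i)\le\omega_{t_i}(U)\le\omega(U).$$
This has two consequences:
$$|a_{t_i}|_{U_i}\ge\tfrac12|a_{t_i}|_U,\qquad\max\{1,\theta_{t_i}(U)\}\le T^{2/p}.$$
By a dyadic subdivision, there are $\theta\in[1,T^{2/p}]$ and $N'\gtrsim N/\log^2T$ walls in the run with
$$\theta\le\max\{1,\theta_t(U)\}\le2\theta,\qquad|a_t|_U\ge\tfrac12\theta^p\omega(U).\tag{4.8}$$

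Form the matrix whose columns are the normalized projections of these $a_t$ onto $U$. Each column has distance at least $1/2$ from the span of the earlier ones. Its singular values thus satisfy $\prod\sigma_i^2\ge4^{-N'}$ and $\sum\sigma_i^2=N'$. The arithmetic–geometric mean inequality gives first $\prod\max\{\sigma_i^2,1\}\le2^{N'}$ and then $\sum\min\{\sigma_i^2,1\}\ge N'/8$.

We use restricted invertibility in the following form [14]. A matrix $\Gamma$ with $N'$ columns and Frobenius norm $|\Gamma|_F$ has a column submatrix with at least $\lfloor|\Gamma|_F^2/(4|\Gamma|^2)\rfloor$ columns whose least singular value is at least $|\Gamma|_F/(2\sqrt{N'})$.

Apply this after capping the singular values of our matrix at $1$. Capping shortens the image of every vector, so the conclusion carries over to the original matrix. We obtain a set $S_0$ of $\gtrsim N/\log^2T$ walls whose normalized projections have least singular value above $1/6$. Their dual basis $e_t$ $(t\in S_0)$ satisfies the hypothesis of lemma 4.3.

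*Step 3: a point where these walls meet.* With independent symmetric signs $\varepsilon_t$, put
$$V=\sum_{t\in S_0}\varepsilon_t\theta_t(U)e_t,\qquad U'=U\cap\{a_t:t\in S_0\}^\perp.$$
Then $\langle a_t,V\rangle=\varepsilon_tc_tm$ for $t\in S_0$. Moreover, $V=\Gamma\varepsilon$ with $|\Gamma|\le12\theta$, and $U'$ has codimension at most $N$ in $U_0$. Note that $12\theta N^{1/4}L<m/2$. Consider the following events.

- $M(V)<m$. This has probability at least $0.95$ by lemma 4.1.
- $M(V+Z_{U'})>m$. This has probability at least $0.85$ by (4.3) and lemma 4.1.
- $|\langle a,V\rangle|+|\langle a,Z_{U'}\rangle|\le\Lambda|a|_U$ for all $a$ in (4.2), where $\Lambda=13\theta\Lambda_0$. This has probability at least $0.96$ by the Hoeffding and Gaussian tail bounds.
- $S=\{t:\varepsilon_t=1\}$ contains at least half of $S_0$. This has probability at least $1/2$.

Fix an outcome in all four events. By continuity, some point $u=V+\lambda Z_{U'}$ with $0<\lambda<1$ has $M(u)=m$. It is $\Lambda$-regular in $U$, we have $\Lambda\le m/(6L)$, and it lies on all walls in $S$. Lemma 4.3, together with (4.8) and (4.6), gives
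$$\frac{N}{\log^2T}\,\theta^p\omega(U)\lesssim L\log T\cdot\frac{T\Lambda^{p+1}\omega(U)}{m}.$$
Hence $m\le C_pLT^{1/5+2/p}(\log T)^{p+4}$, with $C_p$ depending only on $p$. For large $T$ this contradicts our supposition. Since $K\le12m$, part (a) follows. □

*Proof of theorem 3.2(b)*

The $a_t$ are now nonzero and orthogonal, so (A3) holds. We may assume $m\ge6L\Lambda_0$. Take a $\Lambda_0$-regular point $u^0$ of $U_0$. Since $r_0(u^0)<0$, some $t_1\in I$ has $r_{t_1}(u^0)>0$. Put $S=X(u^0)\setminus\{t_1\}$.

Move $u^0$ along the vectors $a_t$ $(t\in S)$ until the arguments of these walls at level $m$ vanish. This removes the nonnegative amount $\sum_{t\in S}r_t(u^0)$ from the balance. Restore it by moving along $a_{t_1}$. The new point $u\in U_0$ has $M(u)=m$ and $X(u)=X(u^0)$.

Apply lemma 4.3 with $e_t=a_t/|a_t|$. If $t_1\in X(u)$, bound $|a_{t_1}|$ by lemma 4.2(ii). This gives $\sum_{t\in X(u)}|a_t|\lesssim Lc(u)\log T$. Lemma 4.2(i) at $u^0$ now yields $m\lesssim L\Lambda_0\log T$. □

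## 5. An extremal instance

It remains to prove theorem 3.2(c). For a large integer $\ell$ put $d=\ell^4$ and
$$\tau_i=(1+1/\ell)^i-1,\qquad\sigma_i=2\ell(\tau_i-\tau_{i-1})=2(1+\tau_{i-1}).$$
Let $\bar\imath\lesssim\ell\log\ell$ be the first index with $\tau_{\bar\imath}\ge2\sqrt d$. Take $\ell$ as large as possible subject to $1+2d\bar\imath\le T$. Then $\ell\gtrsim(T/\log T)^{1/5}$.

The horizon consists of an interval $0$ and of intervals $t=(j,\pm,i)$ with $1\le j\le d$ and $1\le i\le\bar\imath$. In any remaining intervals the storage plant is out of service. Let $G_1,\dots,G_d$ be independent centred normal variables whose density at the origin is $1/2$. The demands are
$$\xi_t=\chi_t^*\pm\sigma_iG_j\quad\text{for }t=(j,\pm,i),\qquad\xi_t=\chi_t^*+G_1\quad\text{otherwise}.$$
Put $q^-=0$, $q_0^+=4\ell\eta$, and $q_t^+=4\ell$ for $t\ne0$. The thermal unit has costs $H_ty_t^2$.

We prescribe the schedule
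$$y_t^*=\frac{q_t^+}{4H_t},\qquad s^*=0,\qquad w_0^*=1,\qquad w_t^*=0\quad(t\ne0),$$
which determines $\chi^*$. Let $0\le y_t\le2y_t^*$, and let $0\le s_t,w_t\le2$ when the plant is in service. The balance is $\sum_t(s_t-\eta w_t)=-\eta$, and the reservoir limits are slack.

Each $\chi_t^*$ is a median, so $-Q_t'(\chi_t^*)=q_t^+/2$. The Kuhn–Tucker conditions therefore hold with multiplier $2\ell$ for the balance. Pumping is marginal in interval $0$. In the intervals $(j,\pm,i)$ generation is marginal and lies at its lower bound. Hence (A1) and (A2) hold.

Taking $\zeta_j=\operatorname{sign}G_j$, we find $\langle a_0,u\rangle=\eta u_1$ and, for $t=(j,\pm,i)$,
$$\langle a_t,u\rangle=\pm\sigma_iu_j,\qquad c_t:=c_t^\pm=\frac{\sigma_i}{2\ell}+\frac1{2H_t}.$$
Choose the $H_t$ so that $c_0:=c_0^\pm=\ell d$ and $c_t/\sigma_i\in(\tau_{i-1},\tau_i]$. This is possible because $\tau_i\ge1/\ell$, and a generic such choice satisfies (A3).

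Equation (2.3) now reads
$$\eta u_1+\sum_{t=(j,\pm,i)}(\pm\sigma_iu_j-c_t\pi)_+=\ell d\,\pi.$$
For $u\ne0$ its root $\pi(u)$ is positive. It is characterized by $\Omega(u/\pi)=\ell d$, where $\Omega$ is the convex function
$$\Omega(v)=\eta v_1+\sum_{t=(j,\pm,i)}(\pm\sigma_iv_j-c_t)_+.$$

LEMMA 5.1

The function $\pi(u)-|u|/\sqrt d$ has Lipschitz constant $\lesssim1/(\ell\sqrt d)$.

*Proof*

Since $\sigma_1+\dots+\sigma_i=2\ell\tau_i$, we have $|\partial_j\Omega(v)-2\ell v_j|\le3(1+|v_j|)$ for $|v_j|\le2\sqrt d$, wherever the derivative exists. On the ball $|v|\le2\sqrt d$ this gives
$$|\nabla\Omega(v)-2\ell v|\le9\sqrt d,\qquad\big|\Omega(v)-\ell|v|^2\big|\le18d.$$
By convexity, the level set $\{\Omega=\ell d\}$ lies inside this ball. On it, $|v|^2=d(1+O(1/\ell))$. For almost all $u$, with $v=u/\pi(u)$, we conclude that
$$\nabla\pi(u)=\frac{\nabla\Omega(v)}{\langle\nabla\Omega(v),v\rangle}=\frac{u}{|u|\sqrt d}+O\Big(\frac1{\ell\sqrt d}\Big),$$
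where the remainder is measured in the Euclidean norm. □

*Proof of theorem 3.2(c)*

We have $r_0=\eta u_1-\ell d\,\pi$. Lemma 5.1 gives $E\pi(Z)\gtrsim1$, and so $K\gtrsim\ell d$.

Given $Y=u+Z$, put $\varrho(Y)=(|Y|^2-d)_+^{1/2}$. The variable $\Delta=|Y|^2-d-|u|^2$ satisfies $E\Delta^2=2d+4|u|^2$, and
$$\big|\varrho(Y)-|u|\big|\le\min\big\{|\Delta|^{1/2},\ |\Delta|/|u|\big\}.$$
Use the first bound if $|u|^2\le\sqrt d$ and the second otherwise. This gives $E\big|\varrho(Y)-|u|\big|\lesssim d^{1/4}$ for all $u$. We correct the multiplier by
$$\tilde\pi(Y)=\pi(Y)+\frac{\varrho(Y)-|Y|}{\sqrt d}.$$
By lemma 5.1, uniformly in $u$,
$$E|\tilde\pi(Y)-\pi(u)|\lesssim\frac{E|Z|}{\ell\sqrt d}+d^{-1/4}\lesssim\frac1\ell.$$

Define $\Phi(Y)$ by substituting $(Y,\tilde\pi(Y))$ for $(u,\pi)$ in the formulas of section 2 for $r_t$ and for the thermal changes. This map is continuous and of linear growth. Since $|a_t|\lesssim\sqrt d$ and $c_t\lesssim\ell d$,
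$$E\|\Phi(Y)-\Psi(u)\|\lesssim\sqrt d\,E|Z|+\ell d\,E|\tilde\pi(Y)-\pi(u)|\lesssim d.$$
Proposition 3.1(iii) gives $R\lesssim d$, and $R>0$ follows from part (a). Thus
$$K/R\gtrsim\ell\gtrsim(T/\log T)^{1/5}.\qquad\square$$

*Remark 5.2*

The corrected schedule need not satisfy the storage balance exactly. Replacing it by a nearest point of $C$ in the maximum norm at most doubles its error. The gain is therefore also attained by feasible schedules.

## References

[1] J. Bourgain and L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, Israel J. Math. 57(1987)137–224.

[2] T.T. Cai and M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39(2011)1012–1041.

[3] O. Collier, L. Comminges and A.B. Tsybakov, Minimax estimation of linear and quadratic functionals on sparsity classes, Ann. Statist. 45(2017)923–958.

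[4] D. Davis, D. Drusvyatskiy and L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, arXiv:2301.06632 (2023).

[5] J.C. Duchi and F. Ruan, Asymptotic optimality in stochastic optimization, Ann. Statist. 49(2021)21–48.

[6] Z. Fang, Optimal plug-in estimators of directionally differentiable functionals, working paper (2014).

[7] N. Gröwe, W. Römisch and R. Schultz, A simple recourse model for power dispatch under uncertain demand, Ann. Oper. Res. 59(1995)135–164.

[8] K. Hirano and J.R. Porter, Impossibility results for nondifferentiable functionals, Econometrica 80(2012)1769–1790.

[9] Yu.I. Ingster and I.A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models* (Springer, New York, 2003).

[10] A.J. King and R.T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, Math. Oper. Res. 18(1993)148–162.

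[11] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Prob. Theory Related Fields 113(1999)221–253.

[12] W. Römisch and R. Schultz, Lipschitz stability for stochastic programs with complete recourse, SIAM J. Optim. 6(1996)531–547.

[13] K. Song, Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps, arXiv:1403.2022 (2014).

[14] D.A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, Israel J. Math. 190(2012)83–91.

[15] K. Takatsu and A.K. Kuchibhotla, Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models, arXiv:2405.06437 (2024).

[16] A.W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, Cambridge, 1998).

[17] H. Yang and M. Yuan, Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization, arXiv:2611.25007 (2026).
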